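# Convergence of PROXQP Without Assuming Bounded Iterates: Inner Descent Suffices on Solvable Convex QPs

Claude

*Autonomous unpublished manuscript*

***Abstract*—PROXQP solves convex quadratic programs (QPs) by a primal-dual proximal augmented Lagrangian method that may reject multiplier updates. Its convergence theorem assumes bounded iterates and concerns a simplified version, in which the proximal weight equals the penalty parameter. We remove the boundedness assumption for every solvable convex QP, provided that the inner solver does not increase the merit function. The Newton solver of PROXQP has this property. The simplified version then converges R-linearly to a primal-dual solution, and its number of penalty updates is at most logarithmic in a condition measure of the problem and starting point. Under the same descent property, we treat the fixed proximal weight used in practice. The primal iterates converge if the penalty parameter has no floor, and accuracy $\epsilon$ is reached in $O(\log^2(1/\epsilon))$ outer iterations if the floor is small enough. Finally, we show that, without descent, the simplified version converges on a solvable QP for all parameters and all admissible errors if and only if the cost is constant along every feasible recession direction of zero curvature.**

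***Index Terms*—Optimization, Quadratic Programming, Augmented Lagrangian methods**

## I. INTRODUCTION

Robot controllers often call a quadratic programming solver at every control cycle, with no operator to intervene if it fails. Guarantees for such solvers are most useful when their hypotheses do not refer to the iterates that the solver has yet to produce.

We consider the problem

$$\min_{x\in\mathbb R^n}\ f(x)\overset{\rm def}{=}\tfrac12x^\top Hx+g^\top x\quad\text{s.t.}\quad Cx\le u,\tag{QP}$$

with $H$ symmetric positive semi-definite and $C\in\mathbb R^{m\times n}$.

The PROXQP algorithm of Bambade et al. [1] solves (QP) through inexact proximal subproblems. A bound-constrained Lagrangian (BCL) rule [2] sets their tolerances and decides whether each new multiplier is kept. The main theorem of [1] proves convergence of an *analyzed version* of the algorithm, assuming that the primal and dual iterates are bounded. Its authors report that they could not dispense with this assumption [1, Remark 2]. They add a safeguard that switches the BCL test off after $k_{\max}$ iterations. Their *practical version*, which keeps the proximal weight fixed, is not covered by the theorem.

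This work studies solvable problems, with the safeguard allowed to be absent, and makes the following contributions:

- ↪ For the analyzed version, we prove R-linear primal-dual convergence whenever the inner solver does not increase the merit function (Theorem 1). This covers PROXQP's own Newton solver, so the algorithm needs no change. We also bound the number of penalty updates by the logarithm of a condition measure, and show that this order is attained.
- ↪ For the practical version with such an inner solver, we prove primal convergence when the penalty parameter has no floor. We also prove termination in $O(\log^2(1/\epsilon_{\rm abs}))$ outer iterations when the floor is small enough for the target accuracy $\epsilon_{\rm abs}$ (Theorem 2).
- ↪ For the analyzed version with an arbitrary inner solver, we determine exactly on which QPs boundedness can be dropped for all parameter values (Theorem 3 and Corollary 1). It cannot be dropped for one-dimensional linear programs.

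Section II recalls the algorithm and the polyhedral estimates that we need. Section III states the results, and Section IV relates them to earlier work. The proofs are in the appendices.

## II. BACKGROUND

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $[\cdot]_+$ for the componentwise positive part, and $w=(x,z)$ for primal-dual pairs. The normal cone to $\mathbb R^m_+$ at $z$ is $\mathcal N(z)$. The feasible recession directions of zero curvature form the cone

$$K\overset{\rm def}{=}\{d\in\mathbb R^n: Hd=0,\ Cd\le0\}.$$

### B. Optimality conditions

The Karush-Kuhn-Tucker (KKT) pairs of (QP) form the set $S=T^{-1}(0)$, where

$$T(x,z)\overset{\rm def}{=}\big(Hx+g+C^\top z,\ u-Cx+\mathcal N(z)\big).$$

This operator is monotone: if $v\in T(w)$ and $v'\in T(w')$, then

$$\langle v-v',w-w'\rangle\ge(x-x')^\top H(x-x')\ge0.\tag{1}$$

When (QP) has a solution, $S$ is the product of the solution set $X^\star$ and a nonempty set of multipliers. We then write $f^\star$ for the optimal value and $w^\star=(x^\star,z^\star)$ for the least-norm element of $S$. The stopping test of PROXQP is

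$$\max\big\{\|Hx+g+C^\top z\|_\infty,\ \|[Cx-u]_+\|_\infty,\ |x^\top Hx+g^\top x+u^\top z|\big\}\le\epsilon_{\rm abs}.\tag{2}$$

### C. The PROXQP algorithm

Given a penalty parameter $\mu$ and a proximal weight $\rho$, iteration $k$ approximately minimizes the merit function

$$\mathcal M^k(x,z)\overset{\rm def}{=}f(x)+\tfrac1{2\alpha\mu}\big\|[Cx-u+\mu(z^k-(1-\alpha)z)]_+\big\|^2+\tfrac\rho2\|x-x^k\|^2+\tfrac{(1-\alpha)\mu}2\|z\|^2.$$

Accuracy is measured by the residual $r=(r_1,r_2)$, which vanishes exactly at the minimizer:

$$\begin{aligned}r_1&=Hx+g+C^\top z+\rho(x-x^k),\\ r_2&=[Cx-u+\mu(z^k-(1-\alpha)z)]_+-\alpha\mu z.\end{aligned}\tag{3}$$

In Algorithm 1, the symbols $\eta,a,b$ stand for $\epsilon_{\rm bcl},\alpha_{\rm bcl},\beta_{\rm bcl}$ of [1].

> **Algorithm 1: PROXQP**
>
> **Inputs:** a point $w^0=(x^0,z^0)$; parameters $\alpha,\mu_0,\mu_f\in(0,1)$ and $\epsilon_0,\eta_0,a,b>0$ with $a+b<1$; a floor $\mu_{\min}\in[0,\mu_0]$; a safeguard $k_{\max}\in\mathbb N\cup\{\infty\}$.
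>
> Set $(\mu,\epsilon,\eta)=(\mu_0,\epsilon_0,\eta_0)$. For $k=0,1,\dots$:
>
> 1. Find a candidate $(x^{k+1},\hat z^{k+1})$ with $\|r\|_\infty\le\epsilon$. Let $p=\|[Cx^{k+1}-u]_+\|_\infty$.
> 2. If $p\le\eta$ or $k\ge k_{\max}$, **accept**: $z^{k+1}=\hat z^{k+1}$, $\epsilon\leftarrow\epsilon\mu$, $\eta\leftarrow\eta\mu^b$.
> 3. Otherwise, **reject**: $z^{k+1}=z^k$, $\mu\leftarrow\max(\mu_{\min},\mu_f\mu)$, and then $\epsilon\leftarrow\epsilon_0\mu$, $\eta\leftarrow\eta_0\mu^a$.

The **analyzed version** [1, Algorithm 2] has $\mu_{\min}=0$ and uses $\rho=\mu$ at every iteration. The **practical version** [1, Algorithm 1] has a fixed $\rho>0$ and stops when (2) holds. We regard its preconditioning as already applied to the data. A *run* is any sequence obeying these rules.

**Stages.** Let $\mu_{\min}=0$. *Stage $s$* consists of the iterations performed after exactly $s$ rejections. It uses $\mu_s=\mu_0\mu_f^s$ and a constant weight $\rho_s$. We call its iterations *steps* $(s,j)$, for $j=0,1,\dots$. At step $(s,j)$,

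$$\epsilon\le(\epsilon_0/\mu_0)\,\mu_s^{j+1},\qquad \eta_0\mu_s^{a+jb}\le\eta\le\eta_0\mu_s^{jb}.\tag{4}$$

### D. Polyhedral estimates

**Lemma 1.** *If (QP) has a solution, there are $\kappa,\tau>0$ such that, whenever $v=(v_1,v_2)\in T(x,z)$:*

*(i) if $\|v\|\le\tau$, then $\operatorname{dist}((x,z),S)\le\kappa\|v\|$;*

*(ii) $\operatorname{dist}(x,K)\le\kappa(1+\|v\|)$;*

*(iii) there is $(x',z')$ with $(v_1,0)\in T(x',z')$ and $\|z'\|\le\kappa(1+\|v_1\|)$.*

*Proof.* This follows from theorems of Robinson [3] and Hoffman [4]; see Appendix A. □

We collect the relevant sizes in one condition measure:

$$\Gamma\overset{\rm def}{=}\max\{2,m,n,\|H\|,\|C\|,\|g\|,\|u\|,\|w^0\|,\|w^\star\|,\kappa,1/\tau\}.$$

## III. CONVERGENCE OF PROXQP

### A. The analyzed version

**Assumption 1.** *The problem (QP) has a solution.*

**Assumption 2** (Inner descent). *Every candidate satisfies $\mathcal M^k(x^{k+1},\hat z^{k+1})\le\mathcal M^k(x^k,z^k)$.*

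Assumption 2 holds automatically for the semi-smooth Newton method of [1, Section III-D]. That method starts at $(x^k,z^k)$ and performs exact line searches on $\mathcal M^k$, so it satisfies the inequality wherever it is stopped.

**Theorem 1** (Convergence without bounded iterates). *Let Assumption 1 hold, and consider a run of the analyzed version with any $k_{\max}\in\mathbb N\cup\{\infty\}$. Suppose that at least one of the following holds:*

*(a) Assumption 2;*

*(b) $g^\top d=0$ for all $d\in K$;*

*(c) $\|x^k\|\le R$ for some $R$ and all $k$.*

*Then the number of rejections is at most $c\log\Gamma$ in cases (a) and (b), and at most $c\log(\Gamma+R)$ in case (c). The constant $c$ depends only on $\alpha,\mu_0,\mu_f,\epsilon_0,\eta_0,a,b$. Moreover, $w^k$ converges to some $w^\infty\in S$, and*

$$\limsup_{k\to\infty}\|w^k-w^\infty\|^{1/k}\le\max\Big\{\bar\mu,\ \frac{\kappa\bar\mu}{\sqrt{1+\kappa^2\bar\mu^2}}\Big\}<1,$$

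*where $\bar\mu$ is the final penalty parameter.*

*Proof.* See Appendix E. □

**Remark 1** (Comparison with [1]). Case (c) contains [1, Theorem 1 and Lemma 1]. It needs neither bounded multipliers nor the restriction $a<1/2$ imposed there. Cases (a) and (b) assume no boundedness at all. Case (b) includes strictly convex costs, least-squares costs and bounded feasible sets.

**Remark 2** (The logarithmic order is attained). Consider

$$\min_{x\in\mathbb R}\ \gamma x\quad\text{s.t.}\quad -x\le0,\qquad w^0=0,\quad k_{\max}=\infty,\tag{5}$$

with $\gamma>0$. From a point $(x,0)$ with $x\le0$, an exact solve gives

$$x^+=-\frac{\mu(\gamma-\rho x)}{1+\rho\mu},\qquad\text{so that}\qquad p\ge\frac{\gamma\mu}{1+\rho\mu}.\tag{6}$$

With $\rho=\mu$, exact solves are therefore rejected as long as $\gamma\mu>2\eta_0$. For $\gamma\ge2$, Lemma 1 holds with $\kappa=\gamma$ and $\tau=1$, so $\Gamma=\gamma$. The number of rejections thus has order $\log\Gamma$ as $\gamma\to\infty$.

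### B. The practical version

With $\rho$ fixed, decreasing $\mu$ no longer lengthens the primal proximal step. The next theorem therefore allows infinitely many rejections.

**Theorem 2** (Fixed proximal weight). *Let Assumptions 1 and 2 hold, and consider the practical version with any $\rho>0$ and $k_{\max}=\infty$.*

*(i) If $\mu_{\min}=0$ and the stopping test is disabled, then $x^k$ converges to a solution of (QP).*

*(ii) There is a constant $c'$, independent of the run, of $\mu_{\min}$ and of $\epsilon_{\rm abs}$, with the following property. Let $\epsilon_{\rm abs}\in(0,1/2]$, $N=\lceil c'\log(1/\epsilon_{\rm abs})\rceil$ and $\mu_{\min}\le\mu_0\mu_f^N$. Then (2) holds after at most $N$ rejections and $(N+1)^2$ iterations.*

*Proof.* See Appendix F. □

**Remark 3** (On the floor). Some restriction on $\mu_{\min}$ is necessary. On problem (5) with $\gamma\mu_{\min}>\eta_0(1+\rho\mu_{\min})$, formula (6) shows that every exact solve is rejected. The dual residual then stays equal to $\gamma$.

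### C. Arbitrary inner solvers

**Theorem 3** (Divergence without descent). *Let Assumption 1 hold, and suppose that $g^\top d\ne0$ for some $d\in K$. Fix $w^0,\alpha,\mu_f,\eta_0,a,b$. For all large enough $\epsilon_0$ and all small enough $\mu_0$, the analyzed version with $k_{\max}=\infty$ has a run with infinitely many rejections and unbounded $\{x^k\}$.*

*Proof.* See Appendix G. □

**Corollary 1.** *Under Assumption 1, all runs of the analyzed version converge, for all inputs, if and only if $g^\top d=0$ for all $d\in K$.*

*Proof.* Combine Theorem 1(b) and Theorem 3. □

**Example 1** (No choice of parameters suffices). Fix any parameters of the analyzed version, with $k_{\max}=\infty$. Choose an integer $N\ge2$ so large that, with $\gamma=\epsilon_0/(N+2)$,

$$(N+2)\mu_0^2\le N-1,\qquad (N+1)b\ge1,\qquad \gamma>2\eta_0\mu_0^{(N+1)b-1}.$$

Consider (5), and suppose that a stage starts at $(x,0)$ with $-\gamma\le x\le0$.

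- At step $0$, take the candidate $(N\gamma/\mu,\ (N+1)\gamma-\mu x)$. It has $r_1=0$ and $|r_2|\le\alpha\mu(N+2)\gamma\le\epsilon$. It is feasible, hence accepted.
- At steps $j=1,\dots,N$, the exact solution is $((N-j)\gamma/\mu,\,0)$. It is also feasible and accepted.
- At step $N+1$, the exact solution has $x^+=-\gamma\mu/(1+\mu^2)$. It is rejected, because $p\ge\gamma\mu/2>\eta_0\mu^{(N+1)b}$.

The next stage starts in the same way. The primal iterates are unbounded, and the dual residual $|\gamma-z^k|$ is always at least $\gamma$. With the default values $\epsilon_0=\eta_0=1$, $\mu_0=0.1$ and $b=0.9$ of [1], one can take $N=2$ and $\gamma=1/4$.

## IV. RELATED WORK

### A. Methods that accept every multiplier

The proximal method of multipliers with summable errors converges on solvable QPs with no boundedness assumption [5]. Error bounds give linear rates for proximal point methods [6]. This theory underlies the convex analyses of QPALM [7] and QPDO [8], and explains the safeguard $k_{\max}$. Lemma 3 below is this classical argument. It does not extend across a rejection, which updates $x$ but not $z$ and resets the tolerance.

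For the non-proximal method, global linear convergence on convex QPs is proved in [9]. Infeasible problems are treated in [10], [11].

### B. Methods that filter or safeguard multipliers

The BCL rule is due to Conn, Gould and Toint [2]. They assume that the iterates lie in a compact set, and they bound the penalty parameter under further regularity conditions. Two of their ideas are used here: the acceptance test limits multiplier growth, and an induction shows that it is eventually always passed. The closest result to ours is [1, Theorem 1]. Our proofs do not rely on it.

Safeguarded methods instead restrict the multiplier estimate to a bounded set. For convex problems with a multiplier, De Marchi, Hoheisel and Mehlitz [12] obtain dual convergence by letting that set grow. Bounded multiplier sequences are derived from error-bound conditions in [13], [14]. These works concern different update rules from Algorithm 1.

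### C. Descent conditions

Conditions like Assumption 2 appear in complexity analyses of nonconvex augmented Lagrangian methods [15], [16]. Combining descent with an error bound to contract the objective gap follows Luo and Tseng [17]. The additional ingredient here is Lemma 4: on any solvable QP, the multipliers grow at most quadratically in the number of rejections, whatever the inner solver.

## V. CONCLUSION

On solvable convex QPs, PROXQP with its own inner solver needs neither a boundedness assumption nor the safeguard $k_{\max}$, provided that the penalty floor is small enough. For the analyzed version, the residual test alone is sufficient for all parameters exactly when $g$ is orthogonal to $K$.

Our bounds count outer iterations in exact arithmetic. They do not cover infeasible problems, and for fixed $\rho$ we do not prove convergence of the whole multiplier sequence.

## APPENDIX A: PROOF OF LEMMA 1

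For $I\subseteq\{1,\dots,m\}$, let $F_I(v)$ be the polyhedron of pairs $(x,z)$ satisfying

$$Hx+C^\top z=v_1-g,\quad C_Ix=(u-v_2)_I,\quad C_{I^c}x\le(u-v_2)_{I^c},\quad z_I\ge0,\quad z_{I^c}=0.$$

Then $T^{-1}(v)=\bigcup_IF_I(v)$. A multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz at every point [3]. Applied to $T^{-1}$ at $0$, this is (i).

Hoffman's theorem [4] bounds the distance to the solution set of a consistent linear system by a constant times the violation. The constant depends only on the matrix of the system.

Hence a point of $F_I(v)$ lies within a constant times $1+\|v\|$ of a solution $(d,\zeta)$ of the same system with zero right-hand sides. Such a solution has $Cd\le0$ and $d^\top Hd=-\zeta^\top Cd=0$, so $d\in K$. This proves (ii).

For (iii), consider (QP) with $g$ replaced by $g-v_1$. It is feasible. It is also bounded below, because $z\ge0$ and $x$ minimizes its Lagrangian at $z$. By the Frank–Wolfe theorem [18] it has a solution, so some $F_I(v_1,0)$ is nonempty. Hoffman's bound at the origin gives (iii). Finally, take the largest of the finitely many constants. □

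## APPENDIX B: ANALYSIS WITHIN A STAGE

**Conventions.** From now on Assumption 1 holds. Unless stated otherwise, $\mu_{\min}=0$, $k_{\max}=\infty$, the stopping test is disabled, and both rules for $\rho$ are allowed.

The letter $c$ denotes constants depending only on $\alpha,\mu_0,\mu_f,\epsilon_0,\eta_0,a,b$, and on $\rho$ when it is fixed. The letter $B$ denotes positive quantities bounded by $\Gamma^c$. They may change between occurrences, but never depend on $s$, $j$ or the run. We write $A\lesssim A'$ for $A\le BA'$.

Since $\mu_s$ is geometric, for fixed $\ell,\sigma>0$ and any such $B$ there is $c$ with

$$B(s+1)^\ell\mu_s^\sigma\le1\quad\text{for all }s\ge c\log\Gamma.\tag{7}$$

Within stage $s$ we write $\mu=\mu_s$, $\rho=\rho_s$ and $\nu=\max(\rho,\mu)$. We use the norm $\|(x,z)\|_s^2=\rho\|x\|^2+\mu\|z\|^2$ and its distance $\operatorname{dist}_s$. Step $j$ starts at $w_j=(x_j,z_j)$ and produces a candidate $\hat w=(x^+,\hat z)$. From its residual, define

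$$\delta=\frac{r_2}{\alpha\mu},\qquad e=r_1+C^\top\delta,\qquad \bar z=\hat z+\delta,\qquad \bar w=(x^+,\bar z),$$

$$\tilde w=(\tilde x,\tilde z)=\big(x_j+e/\rho,\ z_j+(1-\alpha)\delta\big).$$

By (4),

$$\|\delta\|+\|e\|\lesssim\mu^j,\qquad \|\tilde w-w_j\|_s+\|\hat w-\bar w\|_s\lesssim\mu^j/\sqrt\rho.\tag{8}$$

At $j=0$, the bound on $e$ does not shrink with $\mu$. This is the source of the difficulty.

**Lemma 2** (Perturbed proximal step). *Every candidate satisfies*

$$\bar z=[\tilde z+(Cx^+-u)/\mu]_+,\qquad v\overset{\rm def}{=}\big(\rho(\tilde x-x^+),\ \mu(\tilde z-\bar z)\big)\in T(\bar w).\tag{9}$$

*Conversely, every vector $r$ is the residual of some pair $(x^+,\hat z)$.*

*Proof.* Let $t=\tilde z+(Cx^+-u)/\mu$. The second line of (3) reads $[t-(1-\alpha)\bar z]_+=\alpha\bar z$, whose only solution is $\bar z=[t]_+$. This is equivalent to $v_2\in u-Cx^++\mathcal N(\bar z)$. The first line of (3) reads $v_1=Hx^++g+C^\top\bar z$.

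Conversely, $r$ determines $\delta$ and $\tilde w$. Let $x^+$ minimize $f(x)+\frac1{2\mu}\|[Cx-u+\mu\tilde z]_+\|^2+\frac\rho2\|x-\tilde x\|^2$, and set $\hat z=[t]_+-\delta$. The same identities give (3). □

We record the consequences of (9). First,

$$Cx^+-u\le-v_2,\qquad \bar z^\top(Cx^+-u)=-\bar z^\top v_2,\qquad p\le\|v_2\|.\tag{10}$$

Second, (1) gives, for every $w'\in S$,

$$\|\bar w-w'\|_s^2+\|\bar w-\tilde w\|_s^2\le\|\tilde w-w'\|_s^2,\tag{11}$$

and therefore

$$\|v\|\le\sqrt\nu\,\|\bar w-\tilde w\|_s\le\sqrt\nu\,\operatorname{dist}_s(\tilde w,S).\tag{12}$$

Third, by (11) and the geometric decay in (8), the candidate $\hat w$ of step $j$, or of any later step of the stage, satisfies

$$\|\hat w-w'\|_s\le\|w_j-w'\|_s+B\mu^j/\sqrt\rho\qquad(w'\in S).\tag{13}$$

**Lemma 3** (Contraction). *Let $q(\lambda)=\lambda/\sqrt{1+\lambda^2}$.*

*(i) If step $j$ is accepted and $\operatorname{dist}_s(\bar w,S)\le\lambda\|\bar w-\tilde w\|_s$, then*

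$$\operatorname{dist}_s(w_{j+1},S)\le q(\lambda)\operatorname{dist}_s(w_j,S)+B\mu^j/\sqrt\rho.$$

*(ii) For any $k_{\max}$, if the stage is infinite, then $w_j$ converges to some $w^\infty\in S$, with $\limsup_j\|w_j-w^\infty\|^{1/j}\le\max\{\mu,q(\kappa\nu)\}$.*

*Proof.* In (11), take for $w'$ the $\|\cdot\|_s$-projection of $\tilde w$ on $S$. This gives $(1+\lambda^{-2})\operatorname{dist}_s(\bar w,S)^2\le\operatorname{dist}_s(\tilde w,S)^2$, and (8) yields (i).

In an infinite stage the iterates are bounded by (13), and the errors in (8) are summable. Summing (11) shows that $\sum_j\|\bar w-\tilde w\|_s^2<\infty$, so $v\to0$. By Lemma 1(i) and (12), part (i) eventually applies with $\lambda=\kappa\nu$.

Thus $\operatorname{dist}_s(w_j,S)=O(\theta^j)$ for every $\theta\in(\max\{\mu,q(\kappa\nu)\},1)$. By (8) and (12), also $\|w_{j+1}-w_j\|_s=O(\theta^j)$. This proves (ii). □

## APPENDIX C: GROWTH ACROSS STAGES

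This appendix does not use Assumption 2.

**Lemma 4** (Polynomial growth). *At every step of stage $s$,*

$$\rho\|x^+-x^\star\|+\|v_1\|\lesssim s+1,\qquad \|z_j\|+\|\tilde z\|+\|\bar z\|\lesssim(s+1)^2,\qquad \|v_2\|\lesssim(s+1)^2\mu_s.$$

*Proof.* Let $P_s$ be the supremum of $\rho_s\|x-x^\star\|$ over the starting points and candidates of the steps of stage $s$. Let $Z_s=\sup_j\|z_j\|$ in that stage. Set $P_{-1}=\rho_0\|x^0-x^\star\|$ and $Z_{-1}=\|z^0\|$.

A stage inherits the last primal candidate and the last retained multiplier of its predecessor, and $\rho_s$ is nonincreasing. Hence (13), with $j=0$, gives

$$P_s\le P_{s-1}+B(1+\sqrt{\mu_s}\,Z_{s-1}).\tag{14}$$

Also $\|v_1\|\le2P_s+\|e\|\lesssim1+P_s$.

We bound the multipliers in two ways. Take $(x',z')$ from Lemma 1(iii). By (1), $v_2^\top(\bar z-z')\ge0$, so $\|\bar z-z'\|\le\|\tilde z-z'\|$ and $\|\bar z\|\le\|\tilde z\|+2\|z'\|$. At every step, therefore,

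$$\max\{\|\bar z\|,\|\hat z\|\}\le\|z_j\|+B(1+P_s).\tag{15}$$

At an accepted step, (4), (8) and (9) also give

$$\|\hat z\|\le\|z_j\|+2\|\delta\|+\sqrt m\,p/\mu\le\|z_j\|+B\mu^{jb-1}.\tag{16}$$

Let $J=\lceil1/b\rceil$. We may use (16) at all accepted steps, or use (15) for $j<J$ and (16) for $j\ge J$. This yields

$$Z_s\le Z_{s-1}+B\min\{1/\mu_s,\ 1+P_s\}.\tag{17}$$

Now sum (17) and (14) alternately over the stages. We obtain, in this order,

$$Z_s\lesssim\mu_s^{-1},\quad P_s\lesssim\mu_s^{-1/2},\quad Z_s\lesssim\mu_s^{-1/2},\quad P_s\lesssim s+1,\quad Z_s\lesssim(s+1)^2.$$

The lemma follows from (8), (15) and $v_2=\mu(\tilde z-\bar z)$. □

**Remark 4** (Uniformity). Suppose that $\rho=\mu$, that $\mu_0\le1/2$, and that a run satisfies $\|\delta\|+\|e\|\le E\mu^j$ at all steps. Then the constants of Lemma 4 can be chosen to depend on $E$ but not on $\epsilon_0$ or $\mu_0$. Indeed, these two parameters entered only through (8), through upper bounds on $\mu$, and through geometric sums with ratio at most $\mu_0^b$.

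**Lemma 5** (Acceptance). *Let $\sigma=(1-a-b)/2$. There is $s_1\le c\log\Gamma$ such that, in every stage $s\ge s_1$ that is reached:*

*(i) steps $0$ and $1$ are accepted;*

*(ii) in the analyzed version, if $\operatorname{dist}(x_1,X^\star)\le\mu^{-\sigma}$, then all steps are accepted.*

*Proof.* By (10) and Lemma 4, $p\lesssim(s+1)^2\mu$. For $j\le1$ we have $\eta\ge\eta_0\mu^{1-2\sigma}$. So (i) follows from (7).

For (ii), let $D_j=\operatorname{dist}(w_j,S)$. Since $\rho=\mu$, (8) and (12) give $B_1\lesssim1$ with

$$\|v\|\le\mu D_j+B_1\mu^j,\qquad\|\delta\|\le B_1\mu^j.$$

By (7) and Lemma 4, we may enlarge $s_1$ so that

$$\|z_1-z^\star\|\le\mu^{-\sigma},\qquad(\kappa+1)(2+B_1)\mu^\sigma\le\min\{1,\tau,\eta_0\}.$$

We show by induction on $j\ge1$ that step $j$ is reached with $D_j\le2\mu^{(j-1)b-\sigma}$. This holds for $j=1$, because $S$ is a product.

Suppose that it holds for $j$. Since $1+(j-1)b-\sigma=a+jb+\sigma\le j$,

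$$\|v\|\le(2+B_1)\mu^{a+jb+\sigma}\le\min\{\tau,\ \eta_0\mu^{a+jb}\}.$$

The step is accepted, by (4) and (10). Lemma 1(i) then gives

$$D_{j+1}\le\kappa\|v\|+\|\delta\|\le(\kappa+1)(2+B_1)\mu^{a+jb+\sigma}\le2\mu^{jb-\sigma}.\qquad\square$$

## APPENDIX D: CONSEQUENCES OF INNER DESCENT

Let $\Delta(k)=\mathcal M^k(x^k,z^k)-f^\star$, and let $\Delta_s$ be its value at the first iteration of stage $s$. Set $\xi_s=(s+1)^4\mu_s$.

**Lemma 6.** *Under Assumption 2, we have $\Delta_s\le B$ for all stages, and every step of stage $s$ satisfies*

$$\tfrac{\rho_s}2\|x^+-x_j\|^2\le\Delta_s+B\xi_s.\tag{18}$$

*Moreover, there is $B_2\lesssim1$ such that, if $s\ge s_1$ and stage $s+1$ is reached,*

$$\Delta_{s+1}\le\frac{B_2\rho_s}{1+B_2\rho_s}\,\Delta_s+B\xi_s.\tag{19}$$

*Proof.* **Comparison with $f$.** Let iteration $k$ belong to stage $s$. Then $\|[Cx^k-u]_+\|\lesssim(s+1)^2\mu_s$. For $k\ge1$ this follows from (10) and Lemma 4 at the previous iteration, and for $k=0$ from the definition of $\Gamma$. Now

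$$\mathcal M^k(x^k,z^k)=f(x^k)+\tfrac1{2\alpha\mu}\|[Cx^k-u+\alpha\mu z^k]_+\|^2+\tfrac{(1-\alpha)\mu}2\|z^k\|^2,$$

and $f(x)\ge f^\star-(z^\star)^\top(Cx-u)$ for all $x$. Hence

$$-B\xi_s\le f(x^k)-f^\star\le\Delta(k)\le f(x^k)-f^\star+B\xi_s.\tag{20}$$

The same bounds hold for $k+1$, since $\xi_{s+1}\le16\xi_s$.

**Approximate monotonicity.** We claim that there are $\pi(k)\ge0$ with

$$\Delta(k+1)+\tfrac\rho2\|x^+-x_j\|^2\le\Delta(k)+\pi(k),\qquad\sum_{k\text{ in stage }s}\pi(k)\lesssim\xi_s.\tag{21}$$

Assumption 2 gives $f(x^+)+\frac\rho2\|x^+-x_j\|^2\le\mathcal M^k(\hat w)\le f^\star+\Delta(k)$. By (20), the choice $\pi(k)=B\xi_s$ is thus valid at any single step. We use it for the steps $j<J$ and for the rejected step, if there is one.

Consider an accepted step with $j\ge J$. Let $A=Cx^+-u+\mu(z_j-(1-\alpha)\hat z)$, so that $[A]_+=\alpha\mu\bar z$. Let $y=[\hat z-z_j]_+$. Then

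$$[Cx^+-u+\alpha\mu\hat z]_+=[A+\mu(\hat z-z_j)]_+\le\alpha\mu\bar z+\mu y.$$

Comparing $\mathcal M^{k+1}(\hat w)$ with $\mathcal M^k(\hat w)$ shows that we may take

$$\pi(k)=\mu\bar z^\top y+\tfrac{\mu}{2\alpha}\|y\|^2.$$

The multiplier $z_j$ is the candidate of step $j-1$, so $\|[-z_j]_+\|\lesssim\mu^{j-1}$ by (8). From (9),

$$\|y\|\le\|[-z_j]_+\|+2\|\delta\|+\sqrt m\,p/\mu\lesssim\mu^{jb-1}.$$

The sum of these bounds over $j\ge J$ is $\lesssim1$. With Lemma 4, this proves (21).

Since $\sum_s\xi_s\lesssim1$, we get $\Delta(k)\le B$ for all $k$. Inequality (18) follows from (21) and the lower bound in (20).

**Contraction.** Let $s\ge s_1$, and let iteration $k$ be step $(s,1)$. If $\|v\|\le\tau$, choose $x'\in X^\star$ with $\|x^+-x'\|\le\kappa\|v\|$. Convexity, (10) and $Cx'\le u$ give

$$f(x^+)-f^\star\le(v_1-C^\top\bar z)^\top(x^+-x')\le\kappa\|v\|^2+\bar z^\top v_2\le\kappa\|v\|^2+B\xi_s.$$

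If $\|v\|>\tau$, then $\Delta(k+1)\le B\le B\|v\|^2/\tau^2$. In both cases, $\Delta(k+1)\lesssim\|v\|^2+\xi_s$.

At $j=1$ we have $\|e\|\lesssim\mu$, so $\|v\|^2\le2\rho^2\|x^+-x_1\|^2+B\xi_s$. Using (21), we find $B_2\lesssim1$ with

$$\Delta(k+1)\le B_2\rho\,\big(\Delta(k)-\Delta(k+1)\big)+B\xi_s.$$

Finally, (21) gives $\Delta(k)\le\Delta_s+B\xi_s$ and $\Delta_{s+1}\le\Delta(k+1)+B\xi_s$. This proves (19). □

## APPENDIX E: PROOF OF THEOREM 1

Assume first that $k_{\max}=\infty$. We bound $\operatorname{dist}(x^+,X^\star)$ at step $(s,0)$.

**Case (a).** For $s>s_1$, Lemma 6 with $\rho=\mu$ gives $\Delta_s\lesssim\mu_{s-1}+\xi_{s-1}\lesssim\xi_s$. For $s\le s_1$ the same bound holds, because $\Delta_s\le B$ and $1/\mu_s\lesssim1$.

By (18), step $(s,0)$ therefore moves $x$ by at most $B(s+1)^2$. If that step is accepted, (13) with $j=1$ and Lemma 4 show that all later candidates of the stage satisfy

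$$\|x^+-x^\star\|\le\|w_1-w^\star\|+B\le\|x_1-x^\star\|+B(s+1)^2.$$

So stage $s$ increases $\|x-x^\star\|$ by at most $B(s+1)^2$. Summing over the stages gives $\operatorname{dist}(x^+,X^\star)\lesssim(s+1)^3$.

**Case (b).** For $d\in K$, the point $x^\star+d$ is feasible and has cost $f^\star+g^\top d=f^\star$. Hence $x^\star+K\subseteq X^\star$. Lemma 1(ii) and Lemma 4 give

$$\operatorname{dist}(x^+,X^\star)\le\|x^\star\|+\kappa(1+\|v\|)\lesssim(s+1)^2.$$

**Case (c).** Here $\operatorname{dist}(x^+,X^\star)\le R+\Gamma$.

In each case, (7) provides an index $s_2\ge s_1$, of the size stated in the theorem, at which this distance is at most $\mu_{s_2}^{-\sigma}$. By Lemma 5(ii), stage $s_2$ never ends if it is reached. There are thus at most $s_2$ rejections.

Now let $k_{\max}$ be finite. If step $(s_2,0)$ does not occur before iteration $k_{\max}$, there are at most $s_2$ rejections. Otherwise, continue the first $k_{\max}$ iterations by exact solves, with the safeguard removed. This preserves (a), (b) and the candidate of step $(s_2,0)$. Stage $s_2$ has no rejection in the continued run, so it has none in the original run.

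In all cases the last stage is infinite, and Lemma 3(ii) with $\nu=\bar\mu$ completes the proof. □

## APPENDIX F: PROOF OF THEOREM 2

Here the constants in $O(\cdot)$ may depend on the data, $w^0$ and the parameters, but not on $s$, $j$ or the run. Take $\mu_{\min}=0$ until the last paragraph.

**Primal convergence.** Since $\rho$ is fixed, (19) gives $\theta\in(0,1)$ with $\max\{\Delta_s,\xi_s\}=O(\theta^{2s})$. By (18), each step of stage $s$ moves $x$ by $O(\theta^s)$. With (8) and Lemma 4,

$$\|v\|+\|\delta\|=O(\theta^s)\quad\text{at every step }(s,j)\text{ with }j\ge1.\tag{22}$$

Beyond a fixed stage index, step $(s,1)$ is therefore accepted and has $\|v\|\le\tau$. Lemma 1(i) gives $w'=(x',z')\in S$ with $\|w_2-w'\|=O(\theta^s)$. By (13), all later candidates of the stage satisfy $\|x^+-x'\|=O(\theta^s)$. The points $x_0$ and $x_1$ are within $O(\theta^s)$ of $x_2$.

Thus all primal points of stage $s$, including the one handed to stage $s+1$, lie in a ball of radius $O(\theta^s)$ centered in $X^\star$. If there are infinitely many stages, $\{x^k\}$ is Cauchy and its limit lies in $X^\star$. Otherwise Lemma 3(ii) applies. This proves (i). Using Lemma 4 for the initial stages, we also obtain $\|x^k\|=O(1)$.

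**Decay within a stage.** By this bound and Lemma 4, $\|w_j-w^\star\|_s$ and $\|\bar w-w^\star\|_s$ are $O(1)$. Hence $\operatorname{dist}_s(\bar w,S)=O(\|v\|)$ at every step: use Lemma 1(i) if $\|v\|\le\tau$, and boundedness otherwise.

By (12), Lemma 3(i) then applies at all accepted steps with a single $\lambda$. So $\operatorname{dist}_s(w_j,S)$ decays geometrically in $j$, uniformly in $s$. By (8) and (12), so does $\|v\|+\|\delta\|$. After increasing $\theta<1$, we combine this with (22):

$$\|v\|+\|\delta\|=O\big(\theta^{\max(s,j)}\big)\qquad(j\ge1).$$

**Termination.** By (9) and (10), we have $p\le\|v_2\|$ and

$$Hx^++g+C^\top\hat z=v_1-C^\top\delta,$$

$$(x^+)^\top Hx^++g^\top x^++u^\top\hat z=(x^+)^\top v_1+\bar z^\top v_2-u^\top\delta.$$

After an accepted step with $j\ge1$, the left side of (2) is therefore $O((s+1)^2\theta^{\max(s,j)})$. For a suitable $c'$, we have $N\ge\max(s_1,1)$, and (2) holds after every such step with $\max(s,j)\ge N$.

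Step $(s,N)$, if reached, either ends its stage or meets (2). Step $(N,1)$ is reached whenever stage $N$ is, and it is accepted by Lemma 5(i), so it meets (2). This gives at most $N$ rejections and $N(N+1)+2\le(N+1)^2$ iterations. A floor $\mu_{\min}\le\mu_0\mu_f^N$ does not affect these iterations. □

## APPENDIX G: PROOF OF THEOREM 3

**Construction.** Take $d\in K$ with $g^\top d\ne0$, and let $I=\{i:(Cd)_i<0\}$. Stationarity gives

$$g^\top d=\sum_{i\in I}z_i\,|(Cd)_i|\qquad\text{for every }(x,z)\in S.\tag{23}$$

So $g^\top d>0$ and $I\ne\emptyset$.

The vector $g=-Hx^\star-C^\top z^\star$ is orthogonal to $\ker H\cap\ker C$. Removing the component of $d$ in that subspace, we may write $d=C^\top\delta_0+Hh$ for some $\delta_0$ and $h$. Let $G=Hx^\star+g$ and $N=\lceil2/b\rceil$, and fix $L$ with

$$L\min_{i\in I}|(Cd)_i|\ge\|C\|(N\|G\|+1)+1.$$

Let $\epsilon_0\ge\alpha L\|\delta_0\|_\infty$. At step $0$ of every stage, choose the candidate with residual $(0,\alpha\mu L\delta_0)$. It exists by Lemma 2 and meets the tolerance. It has $\delta=L\delta_0$ and $e=Ld-LHh$. At all other steps, solve exactly.

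Below, $o(1)$ denotes quantities that tend to zero as $\mu_0\to0$, uniformly in $s$ and $\epsilon_0$. Note that $(s+1)^2\mu_s=o(1)$, and that Remark 4 applies to this run. Suppose, for contradiction, that some stage $s$ is infinite.

**The first step moves far along $d$.** Let $d_0$ be the projection on $K$ of the stage's initial point $x_0$. Then $\mu\|x_0-d_0\|=o(1)$. For $s=0$ this is immediate. For $s\ge1$ it follows from Lemma 1(ii) and Lemma 4 at the previous step. Set

$$x'=x^\star+d_0+Ld/\mu,\qquad w'=(x',0),\qquad w''=(x_0+Ld/\mu,\ \tilde z),$$

where $\tilde z$ refers to step $0$. Then $\mu\|w''-w'\|=o(1)$. Since $x'$ is feasible and $Hx'=Hx^\star$, we have $(G,0)\in T(w')$.

At step $0$, $v=\mu(w''-\bar w)-(LHh,0)$. Write $y=\bar w-w'$, with primal part $y_x$. Inequality (1) gives

$$\begin{aligned}\mu\|y\|^2&\le(\mu\|w''-w'\|+\|G\|)\|y\|-Lh^\top Hy_x-y_x^\top Hy_x\\&\le(\|G\|+o(1))\|y\|+\tfrac14L^2h^\top Hh.\end{aligned}$$

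Solving this quadratic inequality gives $\mu\|y\|\le\|G\|+o(1)$. Since $\mu\|\delta\|=o(1)$, we obtain $\mu\|w_1-w'\|\le\|G\|+1$ for small $\mu_0$.

**The constraints in $I$ are inactive at step $N$.** At an exact step, (1) gives $\mu\|w_{j+1}-w'\|\le\mu\|w_j-w'\|+\|G\|$. Hence $\mu\|w_N-w'\|\le N\|G\|+1$. For $i\in I$, the choice of $L$ yields

$$(Cx_N-u)_i\le L(Cd)_i/\mu+\|C\|\,\|x_N-x'\|\le-1/\mu.$$

Step $N-1$ is exact, so $z_N=[z_{N-1}+(Cx_N-u)/\mu]_+$. Since $\mu^2\|z_{N-1}\|=o(1)$, we get $(z_N)_i=0$ for all $i\in I$ when $\mu_0$ is small.

**Their multipliers cannot recover.** All steps $j\ge N$ are exact and accepted. By (4) and (9), $(z_{j+1})_i\le(z_j)_i+\eta_0\mu^{jb-1}$. By Lemma 3(ii), $w_j$ converges to some $(x^\infty,z^\infty)\in S$. Since $Nb\ge2$,

$$z_i^\infty\le\frac{\eta_0\mu}{1-\mu^b}=o(1)\qquad(i\in I).$$

For small $\mu_0$, this contradicts (23).

Every stage is therefore finite, so there are infinitely many rejections. By Theorem 1(c), $\{x^k\}$ is unbounded. □
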